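\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\utag}[2]{\overset{\text{(#1)}}{#2}}

\begin{document}
\title{A Simpler Proof of Achievability for Hiding Sensitive Genotypes with Perfect Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye, Cho and El Rouayheb showed how to erase symbols of an arbitrarily distributed sequence, one position at a time, so that the result is independent of a chosen set of sensitive positions, and they determined the rate of their mechanism. We give a simpler proof of this theorem. We describe the mechanism as cutting events down to pieces whose probability does not depend on the secret. One identity then gives both privacy and the rate, without the chain rule for mutual information and without computing an erasure probability. The same identity gives short proofs of local optimality, of global optimality for Markov chains, and of the NP-hardness of choosing the processing order. It also shows that computing the maximum achievable rate is NP-hard, even for a binary sequence with one sensitive position.
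\end{abstract}

\section{Introduction}

\subsection{Motivation}
A person who shares a genome may want a few of its positions to remain secret. Deleting them is not enough, since they can be estimated from their neighbors. Ye, Cho and El Rouayheb~\cite{YCE} proposed to erase further positions at random, so that the published sequence is exactly independent of the secret ones. Their main result~\cite[Theorem~1]{YCE} gives such a mechanism, together with its rate, for every data distribution.

The mechanism grew out of work on ON-OFF privacy~\cite{NYE,YNE}. Related studies treat perfectly private count queries on genomes~\cite{JSTL} and local redaction with bounded leakage~\cite{MBYE}. The closest later work is by Ye, Liu, Parag and El Rouayheb~\cite{YLPE}, who relate the mechanism to strong stationary times of Markov chains. They prove privacy of a stopping-time scheme for chains with a transitive symmetry, and for the sequential mechanism they refer back to the proof in~\cite{YCE}. We know of no other proof of the general theorem. Our aim is to reduce that proof to one observation which also explains the optimality and hardness results accompanying it.

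\subsection{Probabilistic background}
Finitely many distributions have a common part, namely their pointwise minimum. Separating it from the remainder is the classical device behind Doeblin's minorization, maximal coupling and Nummelin's splitting~\cite{Num}; see Makur and Singh~\cite{MS} for a recent account. The separation can be carried out with one uniform random number, as in von Neumann's rejection method~\cite{vN}. Each step of the mechanism in~\cite{YCE} is of this kind. We borrow the idea, but need no theorem from this literature.

\subsection{Setup and contributions}
The proof in~\cite[Section~IV]{YCE} works with the law of the next symbol given the secret and the earlier outputs. It splits the leakage by the chain rule, computes the conditional probabilities of an erasure and of a release, and obtains the rate by a further calculation. The conditional laws must exist for every value of the secret, which itself depends on privacy at the earlier steps.

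We do not condition on earlier outputs. Call an event \emph{neutral} if its probability is the same under all values of the secret. Any event can be cut down to a neutral one, and removing neutral pieces from a neutral event leaves a neutral event. The first fact handles releases and the second handles erasures. The rate is the sum of the sizes of the pieces, divided by the sequence length. Conditional laws enter only at the end, to translate the result into the notation of~\cite{YCE}.

The mechanism and the cancellation that makes it private are due to~\cite{YCE}, as are the statements of Theorems~\ref{thm:main}--\ref{thm:np}, Corollary~\ref{cor:markov} and local optimality. The original proof of Theorem~\ref{thm:main} is not long, so the saving there is small in absolute terms. It is larger for the two results below, whose original proofs occupy three appendices.
\begin{itemize}
\item For Markov chains, an induction that tracks minimizers through Bayes' rule~\cite[Appendix~A]{YCE} is replaced by the remark that a minimum commutes with a sum in which only one term varies.
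\item For NP-hardness we keep the instances of~\cite{YCE}, but replace their analysis~\cite[Appendices~B and~C]{YCE} by the remark that every event is either kept whole or cut to nothing. No posterior distribution is updated. This also yields Theorem~\ref{thm:binary}, which to our knowledge is new.
\end{itemize}
We do not revisit the robustness bound or the hidden Markov model algorithm of~\cite{YCE}.

Section~\ref{sec:problem} fixes the model and Section~\ref{sec:bounds} states the bounds. The main theorem is proved in Section~\ref{sec:mechanism}. Section~\ref{sec:local} treats local optimality and hardness, and Section~\ref{sec:conclusion} closes with an open question.

\section{The Genotype-Hiding Problem}
\label{sec:problem}
Let $\bX=(X_1,\ldots,X_n)$ have a known distribution $p(\bx)$ on $\cX^n$, where $\cX$ is finite. Write $[i]=\{1,\ldots,i\}$ and $X_A=(X_i)_{i\in A}$. A set $\cK\subseteq[n]$ of sensitive positions is given, and $U=X_{\cK}$ is the secret. Throughout, $u$ ranges over the values of $U$ of positive probability, these being the values on which one can condition, and $\PP_u=\PP(\,\cdot\mid U=u)$.

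\begin{definition}
A \emph{privacy mechanism} is a randomized map from $\bX$ to $\bY=(Y_1,\ldots,Y_n)$ such that
\begin{align}
&Y_i\in\{X_i,\ast\}\ \text{ for all } i, &&\textbf{(Faithfulness)}\\
&\bY \text{ is independent of } U, &&\textbf{(Privacy)}
\end{align}
where $\ast\notin\cX$ marks an erasure. Its \emph{rate} is $\frac1n\sum_{i=1}^n\PP(Y_i\neq\ast)$. A number $R$ is \emph{achievable} if some privacy mechanism has rate at least $R$.
\end{definition}

\begin{definition}
An event $E$ is \emph{neutral} if $\PP_u(E)$ does not depend on $u$, in which case $\PP_u(E)=\PP(E)$. For any event $E$, put
\[
\mu(E)=\min_u \PP_u(E).
\]
\end{definition}

Privacy, written $I(U;\bY)=0$ in~\cite{YCE}, says exactly that every event $\{\bY=\by\}$ is neutral.

\section{Performance Bounds}
\label{sec:bounds}
The rate in~\cite[Theorem~1]{YCE} is expressed through the output of a particular mechanism, so we include that mechanism in the statement. Write $p_i(a|u,h)=\PP_u(X_i=a\mid Y_{[i-1]}=h)$.

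\begin{theorem}[Achievability]
\label{thm:main}
For every $p(\bx)$ and $\cK$ there is a privacy mechanism which, given $\bX=\bx$ and $Y_{[i-1]}=h$, releases $x_i$ with probability
\begin{equation}
\label{eq:ratio}
\frac{\min_u p_i(x_i|u,h)}{p_i(x_i|x_{\cK},h)}.
\end{equation}
Its rate is
\begin{equation}
\label{eq:rate}
\frac1n\sum_{i=1}^n\sum_{a\in\cX}\mathbb{E}\Big[\min_u p_i\big(a\,|\,u,Y_{[i-1]}\big)\Big],
\end{equation}
so every $R$ not exceeding \eqref{eq:rate} is achievable.
\end{theorem}

We prove this in Section~\ref{sec:mechanism}. For completeness we include the converse, with the argument of~\cite{YCE} put in terms of events.

\begin{theorem}[Upper bound]
\label{thm:upper}
Every achievable $R$ satisfies
\begin{equation}
\label{eq:upper}
R\le\frac1n\sum_{i=1}^n\sum_{a\in\cX}\mu(X_i=a).
\end{equation}
\end{theorem}

\begin{proof}
If $F\subseteq E$ and $F$ is neutral, then
\begin{equation}
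\label{eq:subset}
\PP(F)=\mu(F)\le\mu(E).
\end{equation}
Take $F=\{Y_i=a\}$ and $E=\{X_i=a\}$, and sum over $i$ and $a$.
\end{proof}

\begin{corollary}[Markov chain]
\label{cor:markov}
For a Markov chain $X_1,\ldots,X_n$ and $\cK=\{1\}$, the achievable rates are exactly those satisfying \eqref{eq:upper}.
\end{corollary}

The proof is in Appendix~\ref{app:markov}.

\section{Privacy Mechanism}
\label{sec:mechanism}
Let $T_1,\ldots,T_n$ be uniform on $(0,1)$, independent of each other and of $\bX$. A \emph{history} is a word $h$ over $\cX\cup\{\ast\}$ of length at most $n$. We call it neutral if the event that $\bY$ begins with $h$ is neutral.

\medskip
\noindent\textbf{Privacy mechanism:}
Once $Y_{[i-1]}$ is defined, the events
\[
E_{h,a}=\{Y_{[i-1]}=h,\ X_i=a\},\qquad h\in(\cX\cup\{\ast\})^{i-1},\ a\in\cX,
\]
partition the sample space. On $E_{h,a}\cap\{U=u\}$, set
\begin{equation}
\label{eq:rule}
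Y_i=\begin{cases}
a, & \text{if } T_i\,\PP_u(E_{h,a})\le\mu(E_{h,a}),\\
\ast, & \text{otherwise.}
\end{cases}
\end{equation}
This rule is faithful, and it is well defined without any assumption on the earlier outputs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $u$, $h$ and $a\in\cX$,
\begin{equation}
\label{eq:key}
\PP_u(Y_{[i]}=ha)
\utag{a}{=}\PP_u(E_{h,a})\cdot\PP\big(T_i\,\PP_u(E_{h,a})\le\mu(E_{h,a})\big)
\utag{b}{=}\mu(E_{h,a}),
\end{equation}
where (a) holds because $T_i$ is independent of $(\bX,Y_{[i-1]})$, and (b) because $t\,\PP(tT_i\le s)=s$ whenever $0\le s\le t$.

Thus every history ending in a letter of $\cX$ is neutral. The history $h\ast$ is what remains of $h$ after the disjoint pieces $ha$, $a\in\cX$, are removed, so it is neutral whenever $h$ is. Since the empty history is neutral, all histories are. This is privacy. Summing \eqref{eq:key} over $h$ and $a$ gives
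\begin{equation}
\label{eq:sum}
\PP(Y_i\ne\ast)=\sum_{h,a}\mu(E_{h,a}).
\end{equation}

It remains to match the notation of the statement. Histories of probability zero contribute nothing. For the others, neutrality gives $\PP_u(E_{h,a})=\PP(Y_{[i-1]}=h)\,p_i(a|u,h)$. This turns the release probability $\mu(E_{h,a})/\PP_u(E_{h,a})$ into \eqref{eq:ratio}, and the average of \eqref{eq:sum} over $i$ into \eqref{eq:rate}.
\end{proof}

By \eqref{eq:key}, the part of $E_{h,a}$ on which $X_i$ is released has probability $\mu(E_{h,a})$. We record the two extreme cases for later use.
\begin{enumerate}
\item[(P1)] If $E_{h,a}$ is neutral, then $X_i$ is almost surely released on $E_{h,a}$.
\item[(P2)] If $\mu(E_{h,a})=0$, then $X_i$ is almost surely erased on $E_{h,a}$.
\end{enumerate}

\medskip
\noindent\emph{Example.}
Take two bits with $U=X_1$, $\PP_0(X_2=0)=0.7$ and $\PP_1(X_2=0)=0.4$. By (P2), $Y_1=\ast$. The mechanism cuts a piece of size $0.4$ from $\{X_2=0\}$ and a piece of size $0.3$ from $\{X_2=1\}$. The remainder consists of zeros if $U=0$ and of ones if $U=1$. It has size $0.3$ in both cases, so an erasure reveals nothing about $U$.

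\section{Local Optimality}
\label{sec:local}

\subsection{Optimality of each step}
Keep $Y_{[i-1]}$, and let $Y_i'\in\{X_i,\ast\}$ be any other output that is independent of $U$ given $Y_{[i-1]}$. Then $\{Y_{[i-1]}=h,\ Y_i'=a\}$ is a neutral subset of $E_{h,a}$. By \eqref{eq:subset} and \eqref{eq:key}, its probability is at most $\mu(E_{h,a})=\PP(Y_{[i]}=ha)$. Summing over $a$ shows that \eqref{eq:rule} minimizes the erasure probability after every history.

\subsection{NP-hardness of choosing the order}
After relabeling, the mechanism can visit the positions in any order. An order is \emph{optimal} if it maximizes the resulting rate.

Call $A\subseteq[n]$ \emph{safe} if $X_A$ is independent of $U$. The empty set is safe, and so is every subset of a safe set. Call the source \emph{all-or-nothing} if $\mu(X_A=x_A)=0$ for every unsafe $A$ and every $x_A$. This holds if, for each unsafe $A$, the tuple $X_A$ determines some coordinate of $U$ that is a fair bit, since each $x_A$ then rules out some $u$. The \emph{greedy scan} of an order starts from $A=\emptyset$ and adds each position in turn, provided that $A$ stays safe.

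\begin{lemma}
\label{lem:greedy}
For an all-or-nothing source, the mechanism almost surely releases exactly the set found by the greedy scan. For an optimal order this is a largest safe set, and no privacy mechanism has a higher rate.
\end{lemma}

\begin{proof}
Suppose that the set released so far is almost surely $A$, and let $j$ be the next position. Up to a null set, each event $E_{h,a}$ of positive probability has the form $\{X_{A\cup\{j\}}=x\}$. Hence $X_j$ is released if $A\cup\{j\}$ is safe, by (P1), and erased otherwise, by (P2). This is the greedy scan. It always returns a safe set, and it returns a largest one if such a set is listed first.

Finally, let $\by$ be an output of positive probability of any privacy mechanism, with unerased positions $A$. By \eqref{eq:subset}, $0<\PP(\bY=\by)\le\mu(X_A=y_A)$, so $A$ is safe.
\end{proof}

We now recall the instances of~\cite{YCE}. Given nonempty sets $S_1,\ldots,S_k\subseteq[m]$, it is NP-hard to find a smallest \emph{hitting set}, that is, a subset of $[m]$ meeting every $S_j$~\cite{Karp}. Take independent fair bits $b_{i,j}$ for $j\in[k]$ and $i\in S_j$. Put $n=m+k$, $\cK=\{m+1,\ldots,m+k\}$ and
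\begin{equation}
\label{eq:instance}
X_i=(b_{i,j})_{j:\,i\in S_j}\quad(i\in[m]),\qquad
X_{m+j}=\bigoplus_{i\in S_j}b_{i,j}\quad(j\in[k]).
\end{equation}

\begin{theorem}
\label{thm:np}
Given $S_1,\ldots,S_k$, it is NP-hard to find an optimal order for the source \eqref{eq:instance}.
\end{theorem}

\begin{proof}
If $m+j\in A$ or $S_j\subseteq A$ for some $j$, then $X_A$ determines the fair bit $X_{m+j}$. Otherwise each parity involves a bit that occurs neither in $X_A$ nor in another parity, so $U$ is uniform given $X_A$. The source is therefore all-or-nothing, and its safe sets are the complements in $[m]$ of the hitting sets. By Lemma~\ref{lem:greedy}, the greedy scan of an optimal order yields a smallest hitting set, and the scan takes polynomial time.
\end{proof}

These instances use many sensitive positions and nonbinary symbols. Lemma~\ref{lem:greedy} shows that neither feature is needed, and that the difficulty is not confined to sequential mechanisms.

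\begin{theorem}
\label{thm:binary}
Let $\bX$ be uniform on a binary linear code, given by a parity-check matrix, and let $\cK=\{1\}$. Finding an optimal order and computing the maximum achievable rate are both NP-hard.
\end{theorem}

\begin{proof}
The reduction is given in Appendix~\ref{app:binary}.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}
The mechanism of~\cite{YCE} keeps a largest neutral piece of each event $E_{h,a}$. Its privacy, its rate and its optimality properties all follow from this description. The description also locates the gap between Theorems~\ref{thm:main} and~\ref{thm:upper}: for each $i$ and $a$, the first contains $\sum_h\min_u\PP_u(E_{h,a})$ where the second contains $\min_u\sum_h\PP_u(E_{h,a})$. It would be useful to bound this difference for the hidden Markov models used in genetics.

\appendices

\section{Proof of Corollary~\ref{cor:markov}}
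\label{app:markov}
Let $h$ be a history of length $i-1$ and positive probability that ends in a letter $b\in\cX$. Since $U=X_1$, the event $\{U=u,\ Y_{[i-1]}=h\}$ is determined by $(X_{[i-1]},T_{[i-1]})$, and it forces $X_{i-1}=b$. The Markov property and the neutrality of $h$ give
\[
\PP_u(E_{h,a})=\PP(Y_{[i-1]}=h)\,\PP(X_i=a\mid X_{i-1}=b),
\]
so $E_{h,a}$ is neutral. By (P1), a release is almost surely followed by another release, as observed in~\cite{YCE,YLPE}. Hence every history of positive probability either ends in a letter or consists only of erasures.

In the sum $\PP_u(X_i=a)=\sum_h\PP_u(E_{h,a})$, therefore, only the all-erasure term can depend on $u$. The minimum over $u$ commutes with the sum, and \eqref{eq:key} gives
\[
\mu(X_i=a)=\sum_h\mu(E_{h,a})=\PP(Y_i=a).
\]
The mechanism thus attains the bound \eqref{eq:upper}. \qed

\section{Proof of Theorem~\ref{thm:binary}}
\label{app:binary}
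Given a binary matrix $H$, a vector $s$ and an integer $w$, it is NP-complete to decide whether $He=s$ has a solution over $\mathbb{F}_2$ of Hamming weight at most $w$~\cite{BMT}. Gaussian elimination decides whether there is any solution, so assume there is one, and let $d$ be the least weight of a solution. Let $H$ have $n-1$ columns, and let $\bX$ be uniform on
\[
C=\{(t,e)\in\mathbb{F}_2\times\mathbb{F}_2^{n-1}: He=ts\}.
\]
Then $U=X_1$ is a fair bit.

We use a dichotomy familiar from linear secret sharing~\cite{Massey}. If some $c\in C$ with $c_1=1$ vanishes on $A$, then $\bx\mapsto\bx+c$ is a bijection of $C$ that fixes $x_A$ and flips $x_1$, so $A$ is safe. Otherwise, any two codewords that agree on $A$ also agree at position $1$, as their sum shows, so $X_A$ determines $U$.

The source is therefore all-or-nothing, safety can be tested by Gaussian elimination, and the largest safe sets have size $n-1-d$. By Lemma~\ref{lem:greedy}, the maximum achievable rate is $(n-1-d)/n$, and the greedy scan of an optimal order returns a set of size $n-1-d$ in polynomial time. Either one determines $d$. \qed

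\begin{thebibliography}{99}

\bibitem{YCE}
F.~Ye, H.~Cho, and S.~El~Rouayheb, ``Mechanisms for hiding sensitive genotypes with information-theoretic privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~6, pp.~4090--4105, 2022. Numbering follows arXiv:2007.05139.

\bibitem{NYE}
C.~Naim, F.~Ye, and S.~El~Rouayheb, ``ON-OFF privacy with correlated requests,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019, pp.~817--821.

\bibitem{YNE}
F.~Ye, C.~Naim, and S.~El~Rouayheb, ``ON-OFF privacy in the presence of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~11, pp.~7438--7457, 2021.

\bibitem{JSTL}
B.~Jiang, M.~Seif, R.~Tandon, and M.~Li, ``Answering count queries for genomic data with perfect privacy,'' arXiv:2202.01806, 2022.

\bibitem{MBYE}
L.~Massny, R.~Bitar, F.~Ye, and S.~El~Rouayheb, ``The right to be forgotten under correlation: Privacy--utility tradeoffs,'' arXiv:2610.17088, 2026.

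\bibitem{YLPE}
F.~Ye, Z.~Liu, P.~Parag, and S.~El~Rouayheb, ``Perfect privacy and strong stationary times for Markovian sources,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2026, arXiv:2601.16857.

\bibitem{Num}
E.~Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~43, pp.~309--318, 1978.

\bibitem{MS}
A.~Makur and J.~Singh, ``Doeblin coefficients and related measures,'' arXiv:2309.08475, 2023.

\bibitem{vN}
J.~von~Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol.~12, pp.~36--38, 1951.

\bibitem{Karp}
R.~M.~Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp.~85--103.

\bibitem{BMT}
E.~R.~Berlekamp, R.~J.~McEliece, and H.~C.~A.~van~Tilborg, ``On the inherent intractability of certain coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~384--386, 1978.

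\bibitem{Massey}
J.~L.~Massey, ``Minimal codewords and secret sharing,'' in \emph{Proc. 6th Joint Swedish--Russian Int. Workshop Inf. Theory}, 1993, pp.~276--279.

\end{thebibliography}

\end{document}
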